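\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\title{The Unavoidable Harm from Efficient Integration\\ in Two-Sided Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When marriage markets merge, a stable mechanism hurts at most one half of the agents. I show that this guarantee cannot be improved by weakening stability to Pareto optimality. If the number $\kappa$ of communities is a multiple of four, there are preferences for which every deterministic Pareto optimal mechanism hurts at least half of the society in some merger of two halves.

I then bound what lotteries can achieve in mergers that form the whole society. The best worst-case guarantee on the expected fraction hurt is exactly $(k-1)/(2k)$ against $k$ specified mergers, and exactly $1/4$ against all mergers of three communities. With $\kappa$ communities it lies below one half by a margin of order between $\kappa^{-2}$ and $\kappa^{-1}$. Even if only mergers of two populations count, the margin is at most $\exp(-c(\log\kappa)^{1/3})$ for large $\kappa$.
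\end{abstract}

\section{Introduction}
\label{sec:introduction}

In the marriage problem (MP) of \citet{gale1962}, men and women with strict preferences over each other are to be paired. \citet{ortega2018} asked what happens when several disjoint MPs (\emph{communities}) are combined into one (\emph{the society}). In his model, a mechanism selects a matching for every set of communities (\emph{population}). The matching of a population does not depend on the route by which it was assembled.

Two of his results frame this paper. The first is that a stable mechanism never hurts more than half of the society in a merger. The second is that, with three or more communities, every Pareto optimal mechanism sometimes hurts somebody.

These results leave a wide gap. The one-half bound is tight for stable mechanisms, but Pareto optimality is a much weaker requirement. A designer who knows which merger will occur can keep the old couples, carry out Pareto improvements, and hurt nobody. Even in the example behind Ortega's impossibility result, a Pareto optimal mechanism need only hurt one agent per merger.\footnote{In that example, give every man his first choice in the integrated society.} It is therefore natural to hope for an efficient mechanism under which every merger has few losers.

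My first goal is to show that there is no such mechanism. Whenever the number of communities is a multiple of four, there is a society in which every deterministic Pareto optimal mechanism hurts at least half of the agents in some merger of two equally large populations (Proposition \ref{prop:half}). By the worst-case fraction of agents hurt, stable mechanisms are thus optimal among all Pareto optimal ones.

My second goal is to find out how much lotteries help. If the society may be formed by any one of $k$ specified mergers, the best guarantee on the expected fraction hurt is exactly $(k-1)/(2k)$ (Proposition \ref{prop:k}). A known merger can be made harmless, two possible mergers already cost one quarter, and the cost tends to one half. For three communities and all their mergers, the best guarantee is exactly one quarter (Proposition \ref{prop:three}).

For a fixed number $\kappa$ of communities, lotteries do beat one half. I construct a Pareto optimal lottery that hurts at most $1/2-1/(12\kappa^2)$ of the society in expectation, in every merger that forms the society and for communities of any size. No lottery can guarantee a margin of larger order than $1/\kappa$ (Proposition \ref{prop:kappa}). If only mergers of two populations count, the hypercube used for Proposition \ref{prop:k} leaves room for a margin of order $1/\log\kappa$. A geometric construction shows that the true margin vanishes faster than any negative power of $\log\kappa$ (Proposition \ref{prop:bilateral}).

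Section \ref{sec:literature} reviews earlier work and Section \ref{sec:model} sets up the model. Section \ref{sec:results} contains the exact bounds. Section \ref{sec:kappa} studies the role of the number of communities, and Section \ref{sec:conclusion} lists what remains open.

\section{Related Literature}
\label{sec:literature}

The closest work is \citet{ortega2018}, whose Propositions 2 and 3 are the two results described above. His one-half bound is related to the fact that a stable matching never loses a majority vote to another matching \citep{gardenfors1975}. \citet{ortega2019} shows that, under stable mechanisms, integration can worsen the average rank of a spouse by $3/8$ of the length of the preference list. \citet{aue2020} study the consolidation of school districts under the student-optimal stable matching, and \citet{kumar2022} give tight bounds on the number of losers when housing markets merge under the core allocation. \citet{kamada2025} compare partial and full integration in daycare allocation. These papers evaluate stable, core or similarly constrained allocations. I am not aware of an earlier lower bound that applies to all Pareto optimal mechanisms and goes beyond the existence of one loser.

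The requirement that no merger hurt anybody descends from the population monotonicity of \citet{sprumont1990}. In exchange economies, \citet{chambers2020} show that efficient integration can be forced to hurt a third of the agents if equals are treated equally. My bounds need no symmetry axiom. \citet{immorlica2008} quantify the limits of monotonicity in cost sharing by averaging over a suitably chosen random coalition, and I average over mergers in the same spirit.

I borrow two further ideas. The first is to play a lottery against an independent copy of itself and apply the minimax theorem, as in the existence proof for popular mixed matchings \citep{kavitha2011}. The second comes from graphs that decompose into large induced matchings. The hypercube is a standard example of such a graph \citep[see][]{fox2017}, and \citet{fischer2002} obtain many more matchings by cutting a grid into strips along nearly orthogonal directions. Their construction discards points near the edges of the strips. I cannot do so, because my argument requires every agent to be matched and requires men and women to rank the matchings in nearly opposite orders. Meeting both requirements is the main work in Proposition \ref{prop:bilateral}.

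\section{Model}
\label{sec:model}

I use the model of \citet{ortega2018}. The \emph{society} $S$ consists of $\kappa$ disjoint finite \emph{communities}, each with at least one man and one woman, and has $N$ agents in total. A \emph{population} is a set of communities, which I identify with the set of their members. Every agent $x$ has a strict preference $\succ_x$ over all agents of the other gender, and prefers any of them to staying single. These data form an \emph{extended MP}.

A \emph{matching scheme} $\sigma$ specifies a matching $\sigma(\cdot,P)$ of every population $P$. It is \emph{Pareto optimal} if, for each $P$, no other matching of $P$ is weakly preferred by all members of $P$. It is \emph{stable} if, for each $P$, no man and woman in $P$ prefer each other to their outcomes. Stable schemes exist and are Pareto optimal. A \emph{mechanism} chooses a scheme for every preference profile. I allow it to use the entire profile, so all results can be stated for schemes.

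\subsection{Mergers and Harm}

\begin{definition}[Merger]
A \emph{merger} $\Pi$ is a partition of $S$ into at least two populations. It is \emph{bilateral} if there are exactly two. The population containing agent $x$ is denoted $\Pi_x$.
\end{definition}

\begin{definition}[Harm]
The merger $\Pi$ \emph{hurts} $x$ if $\sigma(x,\Pi_x)\succ_x\sigma(x,S)$. Its \emph{harm} $h(\sigma,\Pi)$ is the number of agents it hurts, divided by $N$.
\end{definition}

Ortega's integration monotonicity implies that every bilateral merger has zero harm. His one-half bound says that $h(\sigma,\Pi)\le 1/2$ whenever $\sigma$ is stable. The reason is that the former spouse of a hurt agent must gain, or else the two would block the new matching.

A \emph{random scheme} is a lottery over schemes. It is Pareto optimal if every scheme in its support is, and its harm in a merger is the expected harm. The merger is thus fixed before the lottery is drawn, and the matchings of different populations may be correlated in any way.

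\subsection{Two Tools}

All my lower bounds use only the following consequence of efficiency. Say that a merger $\Pi$ \emph{forces} a perfect matching $\nu$ if, for every agent $x$, $\nu(x)$ is the favorite partner of $x$ within $\Pi_x$.

\begin{lemma}
\label{lem:force}
If $\Pi$ forces $\nu$, every Pareto optimal scheme has $\sigma(x,\Pi_x)=\nu(x)$ for all $x$.
\end{lemma}

\begin{proof}
Within each population of $\Pi$, everybody weakly prefers $\nu$ to any other matching.
\end{proof}

In the examples I specify only the top of each preference order, which I call the agent's \emph{listed partners}. Everyone else follows in any order.

The upper bounds rest on making the matchings before different mergers overlap.

\begin{lemma}
\label{lem:overlap}
Let $\mathcal F$ be a set of mergers and $\tau$ a Pareto optimal random scheme. Suppose that for every distribution $y$ on $\mathcal F$,
\[
\Pr\left[\tau(x,\Pi_x)=\tau(x,\Pi'_x)\right]\ge \beta,
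\]
where $x$ is a uniformly random agent, $\Pi$ and $\Pi'$ are drawn from $y$, and $x,\Pi,\Pi',\tau$ are independent. Then some Pareto optimal random scheme has harm at most $(1-\beta)/2$ in every merger in $\mathcal F$.
\end{lemma}

\begin{proof}
There are finitely many schemes and mergers. By the minimax theorem, it suffices to find for each $y$ a Pareto optimal random scheme whose $y$-average harm is at most $(1-\beta)/2$.

Draw $\tau$ and $\Pi'$. Let $\sigma$ agree with $\tau$ on all populations other than $S$. Let $\sigma(\cdot,S)$ be a Pareto optimal matching that everybody weakly prefers to $x\mapsto\tau(x,\Pi'_x)$. Then $\Pi$ hurts $x$ only if $\tau(x,\Pi_x)\succ_x\tau(x,\Pi'_x)$. Since $\Pi$ and $\Pi'$ are exchangeable, this has probability at most $(1-\beta)/2$.
\end{proof}

\section{Results}
\label{sec:results}

I begin with deterministic schemes.

\begin{proposition}
\label{prop:half}
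Let $\kappa$ be a multiple of four. There is an extended MP with $\kappa$ communities, each with one man and one woman, in which every Pareto optimal scheme has harm at least $1/2$ in some merger of two equally large populations.
\end{proposition}

\begin{proof}
Divide the communities into groups of four. In a group $\{A,B,E,F\}$, both members of a community list two partners, from the following communities:
\[
A:\ E\succ A,\qquad B:\ F\succ B,\qquad E:\ F\succ A,\qquad F:\ E\succ B.
\]
Consider two ways of splitting the group. Split I separates $\{A,B\}$ from $\{E,F\}$. The favorite available partners then form a matching, in which the members of $E$ and $F$ get their first choices and the others their second. Split II separates $\{A,E\}$ from $\{B,F\}$. The favorite available partners again form a matching, in which the members of $A$ and $B$ get their first choices and the others their second. By Lemma \ref{lem:force}, these matchings are selected before any bilateral merger that divides each group by one of its two splits.

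I claim that, whatever $\sigma(\cdot,S)$ is, one of the splits hurts at least four of the group's eight agents. Writing $m^C$ and $w^C$ for the members of community $C$, the listed pairs form the cycle
\[
m^A - w^A - m^E - w^F - m^B - w^B - m^F - w^E - m^A .
\]
An agent who is not in a listed couple under $\sigma(\cdot,S)$ is hurt by both splits. The claim is therefore clear if the group has at most two listed couples. If it has four, they are those of one split, and the other split hurts the four agents to whom it gives first choices.

Suppose it has three, so that two agents are hurt by both splits. If one of the couples is $m^Aw^A$ or $m^Bw^B$, split II hurts its two members as well. Otherwise the three couples lie on the paths $w^A - m^E - w^F - m^B$ and $w^B - m^F - w^E - m^A$. Two of them must be the end edges of the same path. Two members of $E\cup F$ then have their second choices, and split I hurts them as well. This proves the claim.

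Choose such a split in every group, and put its two sides into different populations. The resulting merger hurts at least half of the society.
\end{proof}

Stable schemes attain the value $1/2$, so Proposition \ref{prop:half} is exact. Its proof tailors the merger to the final matching, which cannot be done against a lottery. The next result gives the exact value of that protection.

\begin{proposition}
\label{prop:k}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] For every extended MP and any $k$ mergers, some Pareto optimal random scheme has harm at most $(k-1)/(2k)$ in each of them.
\item[(ii)] There are an extended MP with $2^k$ communities and $k$ bilateral mergers such that every Pareto optimal random scheme has harm at least $(k-1)/(2k)$ in one of them.
\end{enumerate}
\end{proposition}

\begin{proof}
Two independent draws from a distribution on $k$ mergers coincide with probability at least $1/k$. Part (i) follows from Lemma \ref{lem:overlap}, with any Pareto optimal $\tau$.

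For part (ii), take one community for each binary string of length $k$, with one man and one woman. Merger $\Pi^s$ divides the communities according to their $s$-th digit. The \emph{$s$-partner} of an agent is the agent of the other gender whose string agrees with theirs in digit $s$ and differs in every other digit. This relation is symmetric. Men list their $s$-partners in the order $s=1,\dots,k$, and women in the order $s=k,\dots,1$.

Before merger $\Pi^s$, the only listed partner in an agent's population is the $s$-partner. Hence $\Pi^s$ forces the matching of $s$-partners. Now fix a Pareto optimal scheme $\sigma$. If a couple of $\sigma(\cdot,S)$ are $s$-partners, the man is hurt by $s-1$ of the mergers and the woman by $k-s$, for a total of $k-1$. An agent who does not obtain a listed partner is hurt by all $k$. Therefore
\begin{equation}
\label{eq:average}
\frac1k\sum_{s=1}^k h(\sigma,\Pi^s)\ge\frac{k-1}{2k}.
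\end{equation}
Taking expectations extends \eqref{eq:average} to random schemes.
\end{proof}

Small communities play no role in this argument. Take $n$ copies of the example, let all agents list the same partners in their own copy, and pool the copies of each community. The same matchings are forced and the same count applies, because it treats all unlisted spouses alike. We may also leave some copies of a community unpooled, which raises the number of communities by any desired amount. I call these operations \emph{replication}. They apply equally to the examples below.

\section{Harm and the Number of Communities}
\label{sec:kappa}

A designer will usually know the communities but not the order in which they will come together. Define
\[
H(\kappa)=\sup\ \min_{\sigma}\ \max_{\Pi}\ h(\sigma,\Pi),
\]
where the supremum is over extended MPs with $\kappa$ communities of any sizes, the minimum is over Pareto optimal random schemes, and the maximum is over mergers. Define $H_2(\kappa)\le H(\kappa)$ in the same way using only bilateral mergers.

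Two communities have a single merger, so $H(2)=0$. The first nontrivial case is the setting of Ortega's impossibility result.

\begin{proposition}
\label{prop:three}
$H(3)=H_2(3)=1/4$.
\end{proposition}

\begin{proof}
For the lower bound, take communities $A$, $B$ and $E$ with the lists
\[
\begin{array}{lll}
m^A:\ w^B\succ w^E,\quad & m^B:\ w^A\succ w^B,\quad & m^E:\ w^A\succ w^E,\\
w^A:\ m^E\succ m^B, & w^B:\ m^A\succ m^B, & w^E:\ m^A\succ m^E.
\end{array}
\]
The listed pairs form a hexagon. The mergers $\{A\cup B,E\}$ and $\{A\cup E,B\}$ force its two perfect matchings, each of which is strictly preferred to the other by three agents. If $\sigma(\cdot,S)$ is one of these matchings, one merger hurts three agents. Otherwise at least two agents lack a listed partner and are hurt by both mergers. In either case the average harm of the two mergers is at least $3/12$.

For the upper bound, call the communities $C_1,C_2,C_3$, and let $P_i=S\setminus C_i$ and $\Pi^i=\{P_i,C_i\}$. Fix a Pareto optimal matching in each community. In each $P_i$, fix a Pareto optimal matching that all its members weakly prefer to the community matchings. Anyone hurt by the three-way merger is then hurt by every $\Pi^i$. By the minimax theorem, it suffices to achieve average harm at most $1/4$ against any probabilities $y_1\ge y_2\ge y_3$ on $\Pi^1,\Pi^2,\Pi^3$.

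Let $p=\max\{y_1,1/2\}$, $p_1=p$ and $p_2=p_3=1-p$. Put weight $p_i$ on the matching of $P_i$, and weight $1-p_j-p_l\ge0$ on the matching of $C_i$, where $\{i,j,l\}=\{1,2,3\}$. Every agent receives total weight one. By the integrality of the bipartite matching polytope, some lottery over matchings of $S$ gives all agents their outcomes with these probabilities.

Under this lottery, a member of $C_i$ is never hurt by $\Pi^i$. Suppose this agent weakly prefers the outcome in $P_j$ to that in $P_l$. The probability of being hurt is then at most
\[
y_j(1-p_j)+y_l(1-p_j-p_l).
\]
If $p=1/2$, this equals $y_j/2\le1/4$. If $p=y_1$, it equals $p(1-p)$ when $j=1$, and is at most $(y_2+y_3)p=p(1-p)$ when $j\ne1$. Thus it never exceeds $1/4$. Finally, replace each matching in the lottery by a Pareto optimal one that everybody weakly prefers.
\end{proof}

For large $\kappa$, Proposition \ref{prop:k}(i) gives only an exponentially small margin below one half, because there are exponentially many mergers. The next result obtains a polynomial margin. Its proof runs a serial dictatorship in every population, and coordinates the orders of the dictators so that many men choose from the same short menu wherever they are.

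\begin{proposition}
\label{prop:kappa}
For every $\kappa\ge4$,
\[
\frac12-\frac1{2\kappa-4}\ \le\ H(\kappa)\ \le\ \frac12-\frac1{12\kappa^2}.
\]
\end{proposition}

\begin{proof}
For the lower bound, first let $\kappa$ be even, with one man and one woman per community. Schedule a round-robin tournament among the communities in $k=\kappa-1$ rounds. Let $\Pi^s$ be the partition into the pairs that meet in round $s$. An agent's $s$-partner is the member of the other gender in the opposing community of that round. Men list these partners by increasing $s$ and women by decreasing $s$. Then $\Pi^s$ forces the matching of $s$-partners, and \eqref{eq:average} holds as before. Hence $H(\kappa)\ge 1/2-1/(2\kappa-2)$. For odd $\kappa$, apply replication to the example with $\kappa-1$ communities.

For the upper bound, assume without loss of generality that the number $\ell$ of men is at least $N/2$. Let $T=\lceil \ell/\kappa\rceil$, and draw men $m_1,\dots,m_T$ independently and uniformly. Initially all women are \emph{unmarked}. At step $t$, let $Z_t$ contain $m_t$'s favorite unmarked woman from each community that still has one. These women become marked at the end of the step. The marking does not depend on any population.

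In each population $P$, to \emph{serve} a man means to give him his favorite woman among those of $P$ not yet taken, or to leave him single if there is none. Step $t$ has two phases in $P$:
\begin{enumerate}
\item[(a)] While some unserved man of $P$ has a marked woman as his favorite untaken woman in $P$, serve the first such man in a fixed order.
\item[(b)] If $m_t$ belongs to $P$ and is still unserved, serve him.
\end{enumerate}
After step $T$, serve the remaining men in the fixed order, and call the result $\tau(\cdot,P)$. It is Pareto optimal, because in any other matching the first man served whose outcome differs is worse off.

Let $O_t$ consist of $Z_t$ and, if $m_t$'s own community has no unmarked woman at step $t$, the option of staying single. Then $|O_t|\le\kappa$. I claim that whenever $m_t$ is served in phase (b) of step $t$, his outcome lies in $O_t$. By induction, every woman taken before that phase is marked. If some woman of $P$ is untaken, his favorite such woman is unmarked, since phase (a) has ended. She is therefore his favorite unmarked woman in $P$, and belongs to $Z_t$. If all women of $P$ are taken, his own community has no unmarked woman. This proves the claim.

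Fix a merger and consider all its populations together. Each man served before phase (b) of step $t$ either has a wife in $Z_1\cup\dots\cup Z_{t-1}$, or was left single in phase (b) of an earlier step. There are thus at most $\sum_{i<t}|O_i|\le\kappa(t-1)$ such men, and they are determined by $m_1,\dots,m_{t-1}$. So $m_t$ is served in phase (b) of step $t$ with probability at least $1-\kappa(t-1)/\ell$.

Now let $\Pi$ and $\Pi'$ be independent draws from any distribution on mergers. Given $m_1,\dots,m_T$, let $\pi_t$ be the probability that $m_t$ is served in phase (b) of step $t$ under $\Pi$. By the Cauchy--Schwarz inequality, the probability that he is served in that phase under both $\Pi$ and $\Pi'$, with the same outcome, is at least $\pi_t^2/\kappa$. No man is served twice. By Jensen's inequality, the expected number of men with the same outcome under both mergers is therefore at least
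\[
\frac1\kappa\sum_{t=1}^T\left(1-\frac{\kappa(t-1)}{\ell}\right)^2
\ge\frac1\kappa\int_0^{\ell/\kappa}\left(1-\frac{\kappa u}{\ell}\right)^2du
=\frac{\ell}{3\kappa^2}\ge\frac{N}{6\kappa^2}.
\]
Apply Lemma \ref{lem:overlap} with $\beta=1/(6\kappa^2)$.
\end{proof}

If every community consists of one man and one woman, each agent has only $\kappa$ possible outcomes in Pareto optimal matchings. Lemma \ref{lem:overlap} then applies with $\beta=1/\kappa$. For such societies and even $\kappa\ge4$, the optimal margin lies between $1/(2\kappa)$ and $1/(2\kappa-2)$.

For $\kappa>4$, the round-robin example merges more than two populations at once. Bilateral mergers are harder to exploit, because an agent's population is large and yet must exclude every partner better than the forced one. Proposition \ref{prop:k} gives $H_2(\kappa)\ge1/2-1/(2\lfloor\log_2\kappa\rfloor)$. This rate is far from the truth.

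\begin{proposition}
\label{prop:bilateral}
There is a constant $c>0$ such that, for all sufficiently large $\kappa$,
\[
H_2(\kappa)\ \ge\ \frac12-\exp\left(-c(\log\kappa)^{1/3}\right).
\]
This holds even if every community has equally many men and women and only mergers of two equally large populations count.
\end{proposition}

The proof is in the Appendix.

\section{Conclusion}
\label{sec:conclusion}

Integration under a stable mechanism can hurt half of the society. In the worst case, the same is true of every deterministic mechanism that respects unanimous first choices and whose outcome does not depend on how the society was assembled. Lotteries reduce the harm substantially when there are few communities or few possible mergers, and their advantage vanishes as these numbers grow.

Two questions remain open.

\emph{1. Exact rates.} Propositions \ref{prop:kappa} and \ref{prop:bilateral} do not determine the order of the margins. I expect $1/2-H(\kappa)$ to be of order $1/\kappa$. I do not know whether $1/2-H_2(\kappa)$ decays polynomially.

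\emph{2. Intermediate mergers.} I have counted only mergers that form the whole society. The lower bounds remain valid if mergers that form smaller populations count too, with harm measured as a fraction of the merging agents. So does the one-half guarantee of stable schemes. I have not shown that a polynomial margin can be secured in all such mergers at once.

\section*{Appendix: Proof of Proposition \ref{prop:bilateral}}

The idea is to place agents on a torus, which each of $k$ mergers cuts into alternating strips. Two $s$-partners lie across a strip boundary of merger $s$, and an extra bit reverses the sides so that they share a population. The move from an agent to the $s$-partner must not cross a boundary of any merger that the agent ranks below $s$. This suggests ranking nearby boundaries first, but partners would then agree in their rankings. I therefore give each agent a drift direction. A boundary from which the agent drifts away is not crossed by the other moves, however close it is, and can be ranked last.

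Let $k$ be large and let $K$ be a sufficiently large absolute constant. Set
\[
d=\lceil (K\log k)^2\rceil,\qquad \varepsilon=(200\sqrt d)^{-1/2},\qquad \eta=k^{-1/3}.
\]
I use two standard facts.
\begin{enumerate}
\item[(F1)] If $g$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and $v$ is a unit vector, then $g\cdot v$ has a symmetric density bounded by $\sqrt d$, and $\Pr[|g\cdot v|>t]\le2e^{-dt^2/2}$ \citep[see][]{ball1997}.
\item[(F2)] The empirical distribution function of $k$ i.i.d.\ real variables differs somewhere from the true one by more than $t$ with probability at most $2e^{-2kt^2}$ \citep{massart1990}.
\end{enumerate}
Define $\theta$ by $\Pr[g\cdot v>\theta]=1/3$. By (F1), $\theta\ge1/(6\sqrt d)>33\varepsilon^2$.

\subsection*{Step 1: States}

Fix nonzero vectors $a_1,\dots,a_k\in\mathbb Z^d$ and phases $\phi_1,\dots,\phi_k\in\mathbb R/2\mathbb Z$, to be chosen shortly. Write $\hat a_s=a_s/|a_s|$. A \emph{state} is a triple $\omega=(\xi,v,z)$, where $\xi\in(\mathbb R/2\mathbb Z)^d$, $v$ is a unit vector in $\mathbb R^d$, and $z\in\{0,1\}$. Let $\lambda$ be the uniform distribution on states. I ignore null sets.

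For each index $s$, write
\[
u_s=a_s\cdot\xi+\phi_s=j_s+r_s \pmod 2,\qquad j_s\in\{0,1\},\quad 0<|r_s|<1/2 .
\]
The \emph{label} of $\omega$ is the binary string with digits $L_s=\lfloor u_s\rfloor+z \bmod 2$. Let $b_s=\sgn(r_s)\,\hat a_s\cdot v$, and call $s$ \emph{safe} if $b_s>\theta$. The \emph{score} of $s$ is
\[
q_s=\begin{cases}\frac43|r_s| & \text{if $s$ is not safe,}\\[2pt] 1-\frac23|r_s| & \text{if $s$ is safe.}\end{cases}
\]
Under $\lambda$, $u_s$ is uniform, and $s$ is safe with probability $1/3$ independently of $u_s$. So $q_s$ is uniform on $(0,1)$. The index $s$ is safe exactly when $q_s>2/3$, and $q_s$ determines $|r_s|$.

Call a state \emph{regular} if $|\hat a_s\cdot v|\le\varepsilon$ for all $s$ and
\begin{equation}
\label{eq:regular}
|\{s:q_s<q\}|\ge k(q-\eta)\qquad\text{for all } q\in[0,1].
\end{equation}
I claim that the vectors and phases can be chosen so that
\begin{equation}
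\label{eq:choice}
|a_t|\le2|a_s|\ \text{ and }\ |\hat a_s\cdot\hat a_t|\le\varepsilon\ \text{ for all } s\ne t,
\qquad \lambda(\text{irregular states})\le 1/k .
\end{equation}

To see this, draw independent uniform unit vectors $g_s$ and independent uniform phases. Let $a_s$ be an integer vector nearest to $kg_s$. Then $|a_s-kg_s|\le\sqrt d/2$, which gives the bound on lengths and $|\hat a_s-g_s|\le\sqrt d/k\le\varepsilon/2$. For every fixed unit vector $v$, (F1) and the choice of $K$ give
\[
\Pr[|\hat a_s\cdot v|>\varepsilon]\le 2e^{-d\varepsilon^2/8}=2e^{-\sqrt d/1600}\le k^{-4}.
\]
Conditioning on $\hat a_t$, we see that the bound on inner products fails for some pair with probability at most $k^{-2}$.

For a fixed state, the scores are i.i.d. Each $u_s$ is uniform and independent of $a_s$. Given $u_s$, the probability that $s$ is safe is within $d/k$ of $1/3$, by the density bound in (F1). The distribution function of $q_s$ is thus within $d/k\le\eta/2$ of the uniform one. By (F2), the state is irregular with probability at most $k^{-3}+2e^{-k\eta^2/2}\le k^{-2}$. By Markov's inequality, the last condition in \eqref{eq:choice} fails with probability at most $1/k$. This proves the claim, and I fix such a choice.

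Finally, each state \emph{orders} the indices $1,\dots,k$. A regular state orders them by increasing $q_s$, and an irregular state by increasing $|r_s|$. Ties are broken by index.

\subsection*{Step 2: Pairing the States}

The \emph{type} of a state consists of its label, its order, and whether it is regular. Two types are \emph{$s$-compatible} if:
\begin{enumerate}
\item[(C1)] their labels agree in digit $s$;
\item[(C2)] their labels differ in every digit $t$ that follows $s$ in either of the two orders;
\item[(C3)] when both are regular, the numbers of indices preceding $s$ in the two orders sum to at least $k(1-2\eta)$.
\end{enumerate}

\begin{lemma}
\label{lem:coupling}
For each $s$, there is a random pair of states $(\omega,\omega')$, each with distribution $\lambda$, whose types are almost surely $s$-compatible.
\end{lemma}

\begin{proof}
Draw $\omega$ from $\lambda$. Let $\tilde v=v-(\hat a_s\cdot v)\hat a_s$ and $e=\tilde v/|\tilde v|$. The variables $j_s$, $\sgn r_s$, $q_s$, $e$ and $z$ are independent and uniform on their ranges. Given them, $b_s$ has the law of $g\cdot v$, conditioned to exceed $\theta$ if $q_s>2/3$ and conditioned not to exceed it otherwise. These variables together determine $u_s$ and $v$. Given all of them, $\xi$ is uniform on the coset $\{\xi:a_s\cdot\xi+\phi_s=u_s\}$.

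Define the corresponding variables of $\omega'$ by
\[
j'_s=j_s,\qquad \sgn r'_s=-\sgn r_s,\qquad q'_s=1-q_s,\qquad e'=-e,\qquad z'=1-z,
\]
and draw $b'_s$ afresh from the conditional law belonging to $q'_s$. This determines $r'_s$, $u'_s$ and $v'$. Let $\alpha=r'_s-r_s$ and $\bar e=e/\max_t|\hat a_t\cdot e|$, with $\bar e=0$ if the maximum vanishes. Put
\[
\xi'=\xi+\delta,\qquad \delta=\frac1{|a_s|}\left(\alpha\,\hat a_s+\frac{|\alpha|}{10}\,\bar e\right).
\]
Since $a_s\cdot\delta=\alpha$, translation by $\delta$ carries the uniform distribution on the coset of $u_s$ to that on the coset of $u'_s$. Hence $\omega'$ has distribution $\lambda$. Exchanging $\omega$ and $\omega'$ reverses the signs of $\alpha$, $\bar e$ and $\delta$, so the relation between the two states is symmetric.

The points $u_s$ and $u'_s$ lie on opposite sides of $j_s$, and $z'\ne z$. This gives (C1). Condition (C3) follows from \eqref{eq:regular} and $q_s+q'_s=1$.

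For (C2), by symmetry it suffices to consider an index $t$ that follows $s$ in the order of $\omega$. As $z'\ne z$, we must show that adding $\Delta=a_t\cdot\delta$ to $u_t$ crosses no integer.

First I bound $|\alpha|=|r_s|+|r'_s|$. If $q_s<1/3$, then $|r_s|<1/4$ and $|r'_s|=2|r_s|$. If $1/3<q_s<2/3$, then $|r_s|>1/4$ and $|\alpha|=3/4$. If $q_s>2/3$, then $|r'_s|=|r_s|/2$. In all cases $|\alpha|\le\min\{3|r_s|,3/4\}$. Moreover,
\begin{equation}
\label{eq:delta}
\Delta=\frac{|a_t|}{|a_s|}\left(\alpha\,\hat a_t\cdot\hat a_s+\frac{|\alpha|}{10}\,\hat a_t\cdot\bar e\right).
\end{equation}
By \eqref{eq:choice}, and because $\varepsilon<1/15$ for large $k$,
\[
|\Delta|\le2|\alpha|\left(\varepsilon+\tfrac1{10}\right)<\frac{|\alpha|}3\le\min\left\{|r_s|,\tfrac14\right\}.
\]
If $|r_t|\ge|r_s|$, no integer is crossed and we are done.

Otherwise $\omega$ is regular and $t$ is safe. Indeed, irregular states order indices by $|r|$, and at a regular state an unsafe index is preceded only by unsafe indices with weakly smaller $|r|$. Regularity and \eqref{eq:choice} give $|\hat a_i\cdot\tilde v|\le2\varepsilon$ for all $i$, and
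\[
\sgn(r_t)\,\hat a_t\cdot\tilde v\ \ge\ \theta-\varepsilon^2\ >\ 32\varepsilon^2 .
\]
Thus $\sgn(r_t)\,\hat a_t\cdot\bar e>16\varepsilon$. The second term in \eqref{eq:delta} therefore dominates the first, and $\Delta$ has the sign of $r_t$. So $u_t$ moves away from its nearest integer by less than $1/4$, and again crosses none.
\end{proof}

\subsection*{Step 3: A Finite Society}

Consider the finitely many types that have positive probability under $\lambda$. We seek a distribution $p$ on these types, and distributions $p_1,\dots,p_k$ on pairs of them, such that:
\begin{itemize}
\item each $p_s$ is supported on $s$-compatible pairs and has both marginals equal to $p$;
\item irregular types have $p$-probability at most $1/k$;
\item for each $s$, the types with $L_s=0$ have $p$-probability $1/2$.
\end{itemize}
This is a finite linear system with rational coefficients. It is feasible by Lemma \ref{lem:coupling}, condition \eqref{eq:choice} and the uniformity of $z$. Hence it has a rational solution, with some common denominator $\ell$.

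Create $\ell p(\psi)$ men and $\ell p(\psi)$ women of each type $\psi$. For each $s$, choose a perfect matching $\nu_s$ that pairs $\ell p_s(\psi,\psi')$ men of type $\psi$ with women of type $\psi'$. Agents with the same label form a community, which has equally many men and women. Merger $\Pi^s$ divides the society into two halves according to $L_s$.

Suppose $t$ follows $s$ in the order of agent $x$. By (C1) and (C2), the population $\Pi^t_x$ contains $\nu_t(x)$ but not $\nu_s(x)$. In particular, the partners $\nu_1(x),\dots,\nu_k(x)$ are distinct. Let $x$ list them in the order given by the type of $x$. Then each $\Pi^t$ forces $\nu_t$.

Fix a Pareto optimal scheme $\sigma$. An agent without a listed partner in $\sigma(\cdot,S)$ is hurt by all $k$ mergers. By (C3), two regular agents who form a listed couple are hurt at least $k(1-2\eta)$ times in total. At most $2N/k$ agents belong to couples with an irregular member. Therefore
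\[
\frac1k\sum_{s=1}^k h(\sigma,\Pi^s)\ \ge\ \left(1-\frac2k\right)\left(\frac12-\eta\right)\ \ge\ \frac12-2k^{-1/3},
\]
and the same holds for random schemes.

It remains to count the communities. A label is determined by $z$ and by the cell containing $\xi\in[0,2)^d$ in the arrangement of hyperplanes $a_s\cdot\xi+\phi_s\in\mathbb Z$. For each $s$, at most $2\|a_s\|_1+1\le k^2$ of these hyperplanes meet the cube. An arrangement of $k^3$ hyperplanes in $\mathbb R^d$ has at most $(k^3+1)^d$ cells. So there are at most $2(k^3+1)^d\le\exp(K'\log^3k)$ communities, for an absolute constant $K'$.

Given a large $\kappa$, take $k=\lfloor\exp((\log\kappa/K')^{1/3})\rfloor$ and use replication to reach exactly $\kappa$ communities. Then $2k^{-1/3}\le\exp(-c(\log\kappa)^{1/3})$ for an absolute constant $c>0$. \qed

\end{document}
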